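\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\nn}[1]{\lVert #1\rVert}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\p}{\mathbf{P}}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf Regression with Partially Shuffled Data\\ without Parametric Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixture methods can correct a regression for mismatched records, and estimate how many there are, from the linked file alone. They do so by specifying the regression function, the error distribution and the mismatch probabilities parametrically. We show that all three specifications can be dropped at no cost in the rate of convergence. The errors are independent of the predictors and have an unknown law. The mismatch probability may be any measurable function of the predictors that stays away from one, and shuffling may take place within finitely many unobserved blocks that also depend on the predictors. A regression function of H\"older smoothness $s$ in $d$ variables can then be estimated at the rate $n^{-s/(2s+d)}$, which is optimal for correctly linked data. The fraction of mismatches and the moments of the correctly matched pairs can be estimated at the rate $n^{-1/2}$ for \emph{every} $s>0$. We also obtain confidence intervals for the fraction of mismatches and a test for their presence. When the block structure is unrestricted, the model remains identifiable, but we prove that no polynomial rate is attainable.
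\end{abstract}

\section{Introduction}\label{sec:intro}
When predictors and responses are brought together by record linkage, some responses end up next to the predictors of a different unit. It has long been known that such mismatches bias a regression \cite{Neter,Scheuren}. We consider the model
\begin{equation}\label{eq:model}
y_i=f^*(\x_{\pi^*(i)})+\eps_i,\qquad i=1,\ldots,n,
\end{equation}
in which the pairs $(\x_i,y_i)$ are observed and $\pi^*$ is an unknown permutation that moves a fraction $\alpha_*$ of the indices.

The classical corrections \cite{Lahiri,Chambers} take the error rates of the linkage as an input, and an analyst who receives only the linked file rarely has them. Slawski, Diao and Ben-David \cite{SDB} observed that the file itself can supply what is missing. For linear $f^*$, Gaussian errors and uniformly random mismatches, each record follows a two-component mixture, and fitting this mixture estimates $f^*$ and $\alpha_*$ together.

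Such a fit recognizes a mismatch by a residual that is too large for a Gaussian error around a linear function. A large residual may equally come from a non-Gaussian error or from curvature of $f^*$. Moreover, if some kinds of units are harder to link than others, the attenuation varies with $\x$ and is confounded with the shape of $f^*$. This raises a basic question about the approach: is the information on the mismatches contained in the linked file, or is it supplied by the parametric model? We show that, for errors independent of the predictors, it is contained in the file and can be extracted at the usual rates.

\medskip
\noindent\emph{Related Work.} The mixture approach is extended to a range of regression models in \cite{General}. Bukke and Slawski \cite{Bukke} let the mismatch probability depend on the predictors through a parametric function, and document the loss of coverage when this dependence is ignored. The methods in \cite{SBD,Ota} concern linear regression with few mismatches. Distribution-free learning is possible when a graph of candidate links is given \cite{Hidden}; we assume no such information. For fully shuffled data, monotone regression with a known error law admits only logarithmic rates \cite{Rigollet}.

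The closest nonparametric work concerns mixtures of regressions. Kitamura and Laage \cite{Kitamura} identify finite mixtures with independent errors, allowing weights that depend on the predictors, and also give an estimator with a polynomial rate. With a single block, a record from \eqref{eq:model} follows a two-component mixture of this kind, so identifiability in that case is close to their results. Our Lemma \ref{lem:alg} builds on their idea of comparing growth rates of moment generating functions. Estimation with a known component, or with symmetric errors and smooth weights, is studied in \cite{Vandekerkhove,Werner}. To our knowledge, the rates below have not been obtained when the components are unknown and asymmetric and the weights are not smooth, even for a single block.

Two further ideas are borrowed. Proving a Lipschitz inverse bound by compactness and contradiction is standard for mixtures \cite{Chen95,Do}. Making an estimator insensitive to a nuisance function up to high order is the idea of higher-order orthogonality \cite{Mackey,Bonhomme}; cumulants are used for that purpose in \cite{Jin}.

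\medskip
\noindent\emph{Contributions.} Our main result, Theorem \ref{theo:main}, makes two assertions. First, $f^*$ can be estimated at the minimax rate for correctly linked data, for any fixed $\alpha_*<1$, even though $\E[y\,|\,\x]$ need not be continuous anywhere. Second, the moments that an oracle would compute from the correctly matched pairs, including their number, can be estimated at the rate $n^{-1/2}$, however small the smoothness of $f^*$. For comparison, the error variance cannot be estimated at this rate when $d=1$ and $s<1/4$, even without mismatches \cite{Shen}. We work with the dependent observations \eqref{eq:model} throughout, and $\pi^*$ may have any cycle structure. Propositions \ref{prop:ident} and \ref{prop:lower} explain the role of our one structural assumption on the linkage: it is not needed for identification, but without it the rates are at best logarithmic.

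\section{Approach}\label{sec:approach}
Let $\pi^*$ be deterministic, and let $\x_1,\ldots,\x_n$ be independent with densities $\mu_1,\ldots,\mu_n$ on $\X=[0,1]^d$. Differences between the $\mu_i$ encode the dependence of the linkage on the predictors; see Remark (ii) below. Correct matches and mismatches are summarized by
\[
p(\x)=\frac1n\sum_{i:\pi^*(i)=i}\mu_i(\x),\qquad
\nu_{\x}=\frac1n\sum_{i:\pi^*(i)\ne i}\mu_i(\x)\,\mathrm{Law}\big(f^*(\x_{\pi^*(i)})\big),
\]
and we put $\Gamma(d\x,dv)=d\x\,\nu_{\x}(dv)$. The \emph{rank} of a measure $\Gamma$ on $\X\times\R$ is the dimension of the space of signed measures $\int\varphi(\x)\Gamma(d\x,\cdot)$, $\varphi\in C(\X)$.

All parts of the model may change with $n$, except for $d$ and the constants $s>0$, $B\ge1$ and $R\ge0$ in the following assumptions.
\begin{itemize}
\item[(A1)] $\mu_i\le B$ for all $i$, and $p\ge1/B$ on $\X$.
\item[(A2)] The $\eps_i$ are i.i.d.\ and independent of $\x_1,\ldots,\x_n$, with $\E\eps_i=0$ and $\E e^{|\eps_i|/B}\le2$.
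\item[(A3)] The derivatives of $f^*$ of orders $0,\ldots,\lceil s\rceil-1$ are bounded by $B$, and those of highest order are H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. Every uniform limit point of $f^*$ as $n\to\infty$ has level sets of Lebesgue measure zero.
\item[(A4)] $\Gamma$ has rank at most $R$, and each of its weak limit points has rank exactly $R$.
\end{itemize}

\noindent\emph{Remarks.} (i) The case $R=0$ means that there are no mismatches. If all $\mu_i$ are equal and $\alpha_*$ tends to a limit in $(0,1)$, which is the linkage mechanism of \cite{SDB}, then $R=1$.

\noindent(ii) Let $f^*$ be fixed, and let $(\x_i,z_i)$ be i.i.d., where $\x_i$ has a density bounded above and below and $z_i\in\{0,\ldots,R_0\}$ is unobserved. Units with $z_i=0$ are linked correctly, and the responses within each block $\{i:z_i=a\}$, $a\ge1$, are shuffled at random. The functions $\p(z=a\,|\,\x)$ are \emph{arbitrary}, except that $\p(z=0\,|\,\x)$ is bounded away from zero. Conditioning on the $z_i$ and on $\pi^*$ gives the setup above, and (A1) holds with probability tending to one if $B$ is large enough. Here $\Gamma=\sum_a\gamma_a\,\mu^{(a)}\otimes\nu^{(a)}$, where $\mu^{(a)}$ and $\nu^{(a)}$ are the laws of $\x$ and $f^*(\x)$ in block $a$, and the weights have positive limits. The integral of $\chi(f^*(\x))\chi(v)$ with respect to $\Gamma$ is $\sum_a\gamma_a\nu^{(a)}(\chi)^2$. Hence the rank equals $\dim\mathrm{span}\{\nu^{(a)}\}$ for all positive weights, and (A4) holds automatically.

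\noindent(iii) For fixed $f^*$, the last part of (A3) says that $f^*(\x)$ has no atoms. Some such condition is necessary, since shuffling has no effect when $f^*$ is constant. The error law need not be symmetric or have a density.

\medskip
For a measurable $b:\X\to[-1,1]$ and an integer $k\ge0$, an oracle who knows which pairs are correct can compute
\[
T=T(b,k)=\frac1n\sum_{i:\pi^*(i)=i}b(\x_i)\,y_i^k .
\]
In particular, $\alpha_*=1-T(1,0)$.

\begin{theorem}\label{theo:main}
Under (A1)--(A4), the estimators constructed in \S\ref{sec:est}, which use only the linked file and the constants $s$ and $B$, have the following properties.
\begin{itemize}
\item[(a)] $\nn{\wh f-f^*}_{L^2(\X)}=O_{\p}(n^{-s/(2s+d)})$.
\item[(b)] For every $b$ and $k$, $\wh T-T=O_{\p}(n^{-1/2})$. In particular, $\wh\alpha-\alpha_*=O_{\p}(n^{-1/2})$.
\item[(c)] The interval \eqref{eq:ci} has length $O_{\p}(n^{-1/2})$ and contains $\alpha_*$ with probability at least $1-\gamma-o(1)$.
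\end{itemize}
\end{theorem}

The rate in (a) cannot be improved even if $\pi^*$ is known \cite{Stone}. The theorem has two immediate consequences. If $f^*(\x)=\beta_0^*+\x^\top\beta^*$ with fixed coefficients and $\beta^*\ne0$, then (b) estimates both sides of the normal equations of the correctly matched pairs, and solving them gives a $\sqrt n$-consistent estimator of $(\beta_0^*,\beta^*)$. Also, rejecting when the interval in (c) excludes zero tests for the presence of mismatches. This test has asymptotic level at most $\gamma$ and is consistent whenever $R\ge1$. The test in \cite{SDB} assumes linearity and Gaussian errors of known variance.

\subsection{Identification}
Let $Q$ be the law of a record drawn at random from the file, and $P_\eps$ the error law. Then
\begin{equation}\label{eq:mixture}
Q(d\x,dy)=d\x\,(\kappa_{\x}*P_\eps)(dy),\qquad \kappa_{\x}=p(\x)\,\delta_{f^*(\x)}+\nu_{\x}.
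\end{equation}
Before the error is added, correct matches form an atom and mismatches are diffuse. This distinction survives convolution with an unknown law, and it does not require (A4).

\begin{prop}\label{prop:ident}
Among models that satisfy (A1) and (A2) and in which $f^*$ is continuous with level sets of measure zero, $Q$ determines $f^*$, $P_\eps$, $p$ (almost everywhere) and $\alpha_*$.
\end{prop}

\subsection{Unrestricted linkage}
Locating an atom after deconvolution is an unstable operation, so Proposition \ref{prop:ident} does not imply useful rates. The next result shows that (A4) cannot be omitted from Theorem \ref{theo:main}, even if the error law is known.

\begin{prop}\label{prop:lower}
Let $d\ge2$ and $B\ge3$. There are $c>0$ and, for large even $n$, families $\mathcal F_n$ of models with $N(0,1)$ errors, such that every sequence from these families satisfies (A1)--(A3), and for all estimators
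\begin{align*}
\liminf_n\ \sup_{\mathcal F_n}\ \p\big(|\wh\alpha-\alpha_*|\ge c(\log n)^{-5}\big)&\ge0.4,\\
\liminf_n\ \sup_{\mathcal F_n}\ \p\big(\nn{\wh f-f^*}_{L^2(\X)}\ge c(\log n)^{-5}\big)&\ge0.4 .
\end{align*}
\end{prop}

\section{Estimation}\label{sec:est}
Throughout, $C$ denotes constants that do not depend on $n$. Put $s'=\min(s,1)$ and $r=1/(4B)$, and fix an integer $K\ge\max(2d,s)/s'$.

For $0<\rho\le r$, let $\Hs_\rho$ be the Hilbert space of real power series $a(t)=\sum_k a_kt^k$ with finite norm $\nn a_\rho^2=\sum_k a_k^2\rho^{2k}$. This is the mean of $|a|^2$ over the circle $|t|=\rho$. Multiplication by a function analytic on the closed disc is therefore bounded above and below by its largest and smallest modulus on that circle. For $g\in\Hs_\rho^N$ we put $\nn g_\rho^2=N^{-1}\sum_j\nn{g_j}_\rho^2$. We identify $g$ with the operator $a\mapsto(\langle g_j,a\rangle)_j$ from $\Hs_\rho$ to $\R^N$, where the inner product of $\R^N$ is normalized by $1/N$. Its Hilbert--Schmidt norm is $\nn g_\rho$, and its rank is $\dim\mathrm{span}\{g_j\}$.

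\subsection{Local moment generating functions}\label{subsec:mgf}
Partition $\X$ into cubes $A$ of side $h\to0$. Take a fixed number $N_0$ of functions $b_a:\X\to[-1,1]$, with $b_0=0$. For each of the $N=N_0h^{-d}$ indices $j=(A,a)$, let
\[
w_j=h^{-d}(2+b_a)\,I_A,\qquad \wh m_j(t)=\frac1n\sum_{i=1}^n w_j(\x_i)\,e^{ty_i}.
\]
Write $M(t)=\E e^{t\eps_1}$ and $\Lap\nu(t)=\int e^{tv}\nu(dv)$. By \eqref{eq:mixture},
\begin{equation}\label{eq:mean}
\E\wh m_j=M\int w_j\,p\,e^{tf^*}d\x+g_j^*,\qquad g_j^*=M\Lap\nu_j,\qquad \nu_j=\int w_j(\x)\,\nu_{\x}\,d\x .
\end{equation}
By (A4), $g^*$ has rank at most $R$. We approximate the first term by
\begin{equation}\label{eq:u}
u_j(\theta)=p_j\,e^{c_j}\,\psi,\qquad \theta=(\psi,\xi_1,\ldots,\xi_N),\qquad \xi_j=(p_j,c_j),
\end{equation}
where $c_j(t)=\sum_{k=1}^Kc_{jk}t^k$. The parameter set $\Theta_\rho$ is defined by
\[
\psi\in1+t^{K+1}\Hs_\rho,\qquad \nn\psi_\rho\le2,\qquad \frac1{2B}\le p_j\le4B,\qquad |c_{jk}|\le r^{-k},
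\]
and we use the norm $\nn\theta_\rho^2=\nn\psi_\rho^2+N^{-1}\sum_j|\xi_j|^2$. The map $u$ is Lipschitz on $\Theta_\rho$, uniformly in $N$.

In \eqref{eq:u}, the first $K$ cumulants of a correctly matched response are free in each cube, and only the higher ones are shared. The variation of $f^*$ within a cube is thereby absorbed up to order $K$. This is why any positive smoothness suffices in Theorem \ref{theo:main}(b).

To define the true parameter, let $p_j^*=\int w_jp\in[1/B,3B]$ and $f_j=\int w_jpf^*/p_j^*$. Let $c_\eps$ be the Taylor polynomial of degree $K$ of $\log M$, and let $\psi^*=Me^{-c_\eps}$. Let $c_j^*-c_\eps$ be the Taylor polynomial of degree $K$ of $\log(\int w_jpe^{tf^*}/p_j^*)$. Since $|f^*-f_j|\le Ch^{s'}$ on the cube, Cauchy's estimate bounds the coefficient of $t^k$, $k\ge2$, in the last logarithm by $(Ch^{s'})^k$. Thus, with $u^*=u(\theta^*)$ and uniformly in $j$,
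\begin{equation}\label{eq:bias}
c_j^*=c_\eps+tf_j+o(1),\qquad c^*_{j1}=f_j,\qquad
\Big\lVert u_j^*-M\int w_jpe^{tf^*}d\x\Big\rVert_r\le Ch^{s'(K+1)}.
\end{equation}
On $|t|\le2r$, (A2) gives $|M-1|\le\sqrt2-1$ and so $|\log M|<0.6$. The $k$th coefficient of $\log M$ is therefore at most $0.6(2r)^{-k}$ in modulus. It follows that $\nn{\psi^*}_r\le e^{0.3}$ and that, for large $n$, $\theta^*$ satisfies all inequalities defining $\Theta_\rho$ strictly.

\subsection{Initial fit}\label{subsec:fit}
Let
\[
\mathrm{res}(R')=\inf\big\{\nn{\wh m-u(\theta)-g}_r:\ \theta\in\Theta_r,\ g\in\Hs_r^N,\ \mathrm{rank}\,g\le R'\big\}.
\]
Let $\wh R$ be the smallest $R'$ with $\mathrm{res}(R')\le1/\log n$. Let $(\wt\theta,\wt g)$ be a measurable choice that attains $\mathrm{res}(\wh R)$ up to $n^{-1/2}$. The fit restricts the contribution of the mismatches only through its rank. The following stability bound is the core of the paper. Its constant does not grow with the number of cubes.

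\begin{prop}\label{prop:stable}
Assume (A1)--(A4). Every subsequence of $n$ has a further subsequence along which the following hold.
\begin{itemize}
\item[(a)] If $R\ge1$, then for each $\rho\in(0,r]$ the $R$th singular value of $g^*\in\Hs_\rho^N$ has a positive limit.
\item[(b)] For all but finitely many $\rho\in(0,r]$ there is a $C$ such that, for all large $n$, all $\theta\in\Theta_\rho$ and all $g\in\Hs_\rho^N$ of rank at most $R$,
\[
\nn{\theta-\theta^*}_\rho\le C\,\nn{u(\theta)+g-u^*-g^*}_\rho .
\]
\end{itemize}
\end{prop}

\subsection{The regression function}\label{subsec:f}
Take $h\asymp n^{-1/(2s+d)}$. For $\x$ in a cube $A$ with lower corner $\x_A$, let $\phi(\x)$ be the vector of monomials of degree less than $s$ in $(\x-\x_A)/h$. Let the $b_a$, $a\ge1$, be the entries of $\phi\phi^\top$, which include those of $\phi$. The entries of
\[
G_A=h^{-d}\int_A\phi\phi^\top p\,d\x\qquad\text{and}\qquad \gamma_A=h^{-d}\int_A\phi f^*p\,d\x
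\]
have the form $p^*_{(A,a)}-p^*_{(A,0)}$ and $p^*_{(A,a)}c^*_{(A,a),1}-p^*_{(A,0)}c^*_{(A,0),1}$, respectively. Substituting $\wt\theta$ for $\theta^*$ gives $\wt G_A$ and $\wt\gamma_A$. On $A$, we let $\wh f$ be $\phi^\top\wt G_A^{+}\wt\gamma_A$ truncated to $[-B,B]$, where $+$ denotes the pseudo-inverse. This imitates a local polynomial fit to the correctly matched pairs.

\subsection{Moments of the correctly matched pairs}\label{subsec:T}
Here we compute the initial fit with $h\asymp n^{-1/(4d)}$, $N_0=2$ and $b_1=b$, and then take one Gauss--Newton step. For a radius $\rho$ and a pair $(\theta,g)$, let $D$ be the derivative of $u$ at $\theta$, acting on $t^{K+1}\Hs_\rho\times(\R^{K+1})^N$. Let $P_1$ and $P_2$ be the orthogonal projections onto $\mathrm{range}(g)^\perp$ and $\ker g$, and define the orthogonal projection $\mathsf PZ=P_1ZP_2$ on $\Hs_\rho^N$. Put
\[
J=\mathsf PD,\qquad \sigma_\rho=\inf_{\nn{\dot\theta}_\rho=1}\nn{J\dot\theta}_\rho,\qquad S=D(J^\top J)^{-1}J^\top\quad\text{if }\sigma_\rho>0,
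\]
where $\top$ denotes the adjoint. Then $SD=D$ and $S=S\mathsf P$. Rescaling the $p_j$ shows that $u(\theta)$ lies in the range of $D$. Hence
\begin{equation}\label{eq:S}
Su(\theta)=u(\theta),\qquad Sg=0 .
\end{equation}
These objects carry a tilde when evaluated at $(\wt\theta,\wt g)$. Without a tilde, they are from now on evaluated at $(\theta^*,g^*)$.

Draw $\zeta_2,\zeta_3,\ldots$ uniformly from $[1,2]$, independently of each other and of the data. Use the radius $\rho=r/\ell$ for which $\zeta_\ell\,\wt\sigma_{r/\ell}/\ell$ is largest. The randomization serves only to break ties; if all $\wt\sigma_{r/\ell}$ vanish, set $\wt S=0$. Define
\[
\Phi(u)=h^d\sum_A\frac{d^k}{dt^k}\big(u_{(A,1)}-u_{(A,0)}\big)\Big|_{t=0},\qquad
\wt W_i=\Phi\Big(\wt S\big(w_j(\x_i)e^{ty_i}\big)_{j}\Big),
\]
and let $\wh T=\Phi(\wt S\wh m)=n^{-1}\sum_i\wt W_i$. For $b=1$ and $k=0$, put $\wh\alpha=1-\wh T$ and form the interval
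\begin{equation}\label{eq:ci}
\wh\alpha\ \pm\ \frac{z_{1-\gamma/2}}{n}\Big(3\sum_{i=1}^n\wt W_i^2\Big)^{1/2},
\end{equation}
where $z_{1-\gamma/2}$ is the standard normal quantile. The factor $3$ allows for the dependence between records, whatever the cycles of $\pi^*$ are.

\section{Conclusion}
A linked file with independent additive errors carries enough information to correct for its own mismatches. For finitely many hidden blocks, the regression function can be estimated at the same rate as with correct links, and the fraction of mismatches at the parametric rate. The parametric specifications in \cite{SDB,Bukke} are thus not the source of identification in this setting.

Our results concern statistical rates only. The initial fit is a nonconvex problem for which we give no computational guarantee or numerical study. The constants come from a compactness argument, and the interval \eqref{eq:ci} is conservative. We assume bounded predictors, and (A4) excludes a positive $\alpha_*$ that tends to zero. Finally, independence of the errors is a substantive assumption: without a restriction on their conditional law, $Q$ is also the law of a record in a regression with no mismatches. Efficient estimation and scalable algorithms remain open.

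\appendix
\section{Proof of Proposition \ref{prop:ident}}
Consider two models with the same $Q$, and mark the second by tildes. For almost every $\x$, \eqref{eq:mixture} gives $M\Lap\kappa_{\x}=\wt M\Lap\wt\kappa_{\x}$ near $t=0$. Cross-multiplying, and using that Laplace transforms of compactly supported measures are entire, we obtain
\[
\kappa_{\x}*\wt\kappa_{\x'}=\kappa_{\x'}*\wt\kappa_{\x}\qquad\text{for almost every }(\x,\x').
\]
The measures $\nu_{\x}$ and $\wt\nu_{\x}$ have no atoms, and neither has any convolution involving them. Each side therefore has exactly one atom, and comparing the locations gives $f^*(\x)+\wt f(\x')=f^*(\x')+\wt f(\x)$. So $\wt f-f^*$ is constant.

Since $\pi^*$ is a permutation, the $y$-marginal of $Q$ is the convolution of $P_\eps$ with the law of $f^*(\x)$ under $Q$. Comparing means gives $\wt f=f^*$. Comparing moment generating functions then gives $\wt M=M$ near zero, so the error laws agree. It follows that $\wt\kappa_{\x}=\kappa_{\x}$, whence $\wt p=p$ almost everywhere. Finally, $\alpha_*=1-\int p$. \qed

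\section{Proof of Proposition \ref{prop:lower}}
We use moment matching (cf.\ \cite{Cai}) and the following fact. Let $P$ be the law of a pair, with both marginals $Q$ and with $\chi^2_0=\chi^2(P\|Q\otimes Q)<1$. Draw $m$ independent pairs from $P$ and permute the second members uniformly at random. The law $\mathbb P$ of the result satisfies
\begin{equation}\label{eq:BH}
1+\chi^2(\mathbb P\|Q^{\otimes2m})\le(1-\chi_0^2)^{-1}.
\end{equation}
Indeed, by \cite{Bai} and \cite[Theorem 1 and Remark 1]{Jiao}, the left side is the coefficient of $z^m$ in $(1-z)^{-1}\prod_{k\ge1}(1-z\lambda_k^2)^{-1}$, where $\sum_{k\ge1}\lambda_k^2=\chi_0^2$. This coefficient is at most $\prod_{k\ge1}(1-\lambda_k^2)^{-1}\le(1-\chi_0^2)^{-1}$.

\emph{Regression functions.} Let $H=\lceil\log n\rceil$ and $\tau=c_1H^{-5}$. The constants $c_1,\beta\in(0,1)$ will be chosen small. Let $(\varrho,\vartheta)$ be polar coordinates of $(x_1-\frac12,x_2-\frac12)$, and let $\upsilon\not\equiv0$ be smooth with support in $[\frac18,\frac14]$. For $e\in\{0,1\}$, put
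\[
F_e=\tfrac12+\varrho\cos(\vartheta+e\tau\upsilon(\varrho)),\qquad f^*=\beta F_e,\qquad \alpha_e=\tfrac12+e\tau .
\]
Then $F_0=x_1$, $\nn{F_1-F_0}_\infty\asymp\nn{F_1-F_0}_{L^2}\asymp\tau$, and $F_1\to F_0$ together with all derivatives. So (A3) holds for small $\beta$. The map $\vartheta\mapsto-\vartheta-\tau\upsilon(\varrho)$ on $\{\varrho\le\frac14\}$ preserves Lebesgue measure and interchanges $F_0$ and $F_1$. Hence $(F_0,F_1)$ is exchangeable, with uniform marginals on $[0,1]$.

Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|L_k|\le\sqrt{2k+1}$ and $|L_k'|\le Ck^{5/2}$. For fixed $e$ and $1\le k,l\le H$, define
\[
\varphi_k=L_k(F_e),\quad
\chi_k=\frac{\frac12L_k(F_0)-(1-\alpha_e)\varphi_k}{\alpha_e},\quad
a_{kl}=\int\chi_k\varphi_l,\quad
\bar\chi_k=\chi_k-\frac12\sum_la_{kl}\varphi_l .
\]
The functions $\varphi_k$ and $\bar\chi_k$ integrate to zero, and $a_{kl}=a_{lk}$ by exchangeability. We have $|\chi_k|\le C\tau H^{5/2}$, so the Bessel and Cauchy--Schwarz inequalities give $|\bar\chi_k|\le C\tau H^{7/2}=Cc_1H^{-3/2}$.

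\emph{Priors.} Pair the first $n/2$ indices with the last $n/2$ uniformly at random, and treat the pairs independently. With probability $1-\alpha_e$, both indices of a pair are fixed points and have uniform densities. Otherwise $\pi^*$ transposes them, and they receive, in random order, the densities
\[
1+2\varsigma H\sqrt{2H+1}\,\bar\chi_k\qquad\text{and}\qquad1+\varsigma\varphi_k/\sqrt{2H+1},
\]
with $k$ uniform on $\{1,\ldots,H\}$ and a uniform sign $\varsigma$. For small $c_1$, both take values in $[0,2]$. With probability tending to one, $|\alpha_*-\alpha_e|\le\tau/4$. Let $\mathcal F_n$ consist of the models, for $e=0,1$, for which this holds. They satisfy (A1)--(A3).

After averaging over the prior, the predictors of a transposed pair have the symmetric density
\[
\Upsilon=1+\sum_k(\bar\chi_k\otimes\varphi_k+\varphi_k\otimes\bar\chi_k).
\]
It has uniform marginals, $|\Upsilon-1|\le Cc_1$, and $\int\Upsilon(\x,\x')\varphi_k(\x')d\x'=\chi_k(\x)$. Both records of a pair thus have the same law $Q_e$. Under $Q_e$, $\x$ is uniform and $y=\beta v+\eps$, where $v\in[0,1]$ and
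\[
\E[L_k(v)\,|\,\x]=(1-\alpha_e)\varphi_k+\alpha_e\chi_k=\tfrac12L_k(F_0),\qquad1\le k\le H .
\]
So the first $H$ conditional moments of $v$ do not depend on $e$. The Hermite expansion $e^{ay-a^2/2}=\sum_k\mathrm{He}_k(y)a^k/k!$ and the bound $\E|\mathrm{He}_k(\eps)|\le\sqrt{k!}$ now give
\[
\mathrm{TV}(Q_0,Q_1)\le\sum_{k>H}(k!)^{-1/2}=o(1/n).
\]

\emph{Conclusion.} Let $P_e$ be the joint law of the two records of a pair. For $a\in[0,\beta]$, the ratio $e^{ay-a^2/2}$ lies between $e^{-\beta(|y|+1)}$ and $e^{\beta(|y|+1)}$. Therefore, for small $c_1$ and $\beta$,
\[
1+\chi^2(P_e\|Q_e\otimes Q_e)\le(1+Cc_1)^2\big(\E e^{3\beta(|\eps|+1)}\big)^2\le1.01 .
\]
By \eqref{eq:BH}, the law of the file under prior $e$ is within $0.051$ of $Q_e^{\otimes n}$ in total variation. The two laws are thus within $0.11$ of each other for large $n$, and every test between them has average error probability at least $0.44$. The values of $\alpha_*$ in the two parts of $\mathcal F_n$ are separated by a multiple of $\tau$, and so are those of $f^*$. An estimator with error below half this separation identifies $e$, which proves both claims. \qed

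\section{Proof of Proposition \ref{prop:stable}}
We begin with two uniqueness statements. Let $\mathcal P$ be the set of real polynomials of degree at most $K$ that vanish at zero.

\begin{lemma}\label{lem:alg}
Let $L>6R$. For $l=1,\ldots,L$, let $p_l>0$ and let $c_l\in\mathcal P$ be distinct. Let $\psi\in1+t^{K+1}\Hs_\rho$ and $u_l=p_le^{c_l}\psi$.
\begin{itemize}
\item[(i)] Let $\wt u_l=\wt p_le^{\wt c_l}\wt\psi$ with $\wt p_l>0$, $\wt c_l\in\mathcal P$ and $\wt\psi\in1+t^{K+1}\Hs_\rho$. If the $\wt u_l-u_l$ span a space of dimension at most $2R$, then $\wt\psi=\psi$, and $\wt u_l=u_l$ for all but at most $4R$ indices.
\item[(ii)] Let $\dot u_l=p_le^{c_l}(q_l\psi+\dot\psi)$ with polynomials $q_l$ of degree at most $K$ and $\dot\psi\in t^{K+1}\Hs_\rho$. If the $\dot u_l$ span a space of dimension at most $2R$, then $\dot\psi=0$, and $\dot u_l=0$ for all but at most $2R$ indices.
\end{itemize}
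\end{lemma}

\begin{proof}
Order $\mathcal P$ by size as $t\to+\infty$, and relabel so that $c_1<\cdots<c_L$. A finite sum $\sum_cq_ce^c$ with distinct $c\in\mathcal P$ and nonzero polynomials $q_c$ is asymptotic to its \emph{leading term}, the one with the largest $c$. Such representations are therefore unique, and leading terms multiply.

(i) Let $I$ be the set of $l$ for which $\wt u_l-u_l$ is not in the span of its predecessors, so that $|I|\le2R$. For $l\notin I$ there is a relation $\sum_ka_{lk}(\wt u_k-u_k)=0$ in which $a_{ll}=1$ and all other nonzero coefficients have $k\in I$ and $k<l$. Put
\[
E_l=\sum_ka_{lk}p_ke^{c_k},\qquad \wt E_l=\sum_ka_{lk}\wt p_ke^{\wt c_k}.
\]
Then $E_l\psi=\wt E_l\wt\psi$ near zero. Hence $\wt E_l\not\equiv0$, and the entire functions $E_l\wt E_{l'}$ and $E_{l'}\wt E_l$ coincide for $l,l'\notin I$. The leading term of $E_l$ is $p_le^{c_l}$. That of $\wt E_l$ must therefore be $\lambda p_le^{c_l+c}$, with a constant $\lambda\ne0$ and a $c\in\mathcal P$ that do not depend on $l$.

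The exponents $c_l+c$ are distinct, so at most $|I|$ of them belong to $\{\wt c_k:k\in I\}$. For every other $l\notin I$, the leading term of $\wt E_l$ is $\wt p_le^{\wt c_l}$, and so
\[
\wt u_l-u_l=p_le^{c_l}(\lambda e^c\wt\psi-\psi).
\]
There are at least $L-4R>2R$ such indices, and the $e^{c_l}$ are linearly independent. The bound on the dimension forces $\lambda e^c\wt\psi=\psi$. Then $\lambda e^c=1+O(t^{K+1})$, so that $\lambda=1$ and $c=0$.

(ii) Define $I$, $a_{lk}$ and $E_l$ in the same way from the $\dot u_l$, and put $\dot E_l=\sum_ka_{lk}p_kq_ke^{c_k}$. From $\dot E_l\psi+E_l\dot\psi=0$ we get $\dot E_lE_{l'}=\dot E_{l'}E_l$ for $l,l'\notin I$. Comparing the coefficients of $e^{c_l+c_{l'}}$ shows that all $q_l$, $l\notin I$, equal one polynomial $q$. Linear independence of the $e^{c_l}$ again forces $q\psi+\dot\psi=0$. Thus $q=O(t^{K+1})$, which gives $q=0$ and $\dot\psi=0$.
\end{proof}

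\begin{lemma}\label{lem:atom}
Let $\nu$ be a finite signed measure with compact support and no atoms, and let $a\in\R$.
\begin{itemize}
\item[(i)] If $\wt pe^{c}=pe^{ta}+\Lap\nu$ near zero, with $p,\wt p>0$ and $c\in\mathcal P$, then $\wt p=p$ and $c=ta$.
\item[(ii)] If $qe^{ta}=\Lap\nu$ near zero for a polynomial $q$, then $q=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Both identities extend to $\mathbb C$. In (i), the right side has exponential type, so $c=t\wt a$ for some $\wt a$. Then $\wt p\delta_{\wt a}=p\delta_a+\nu$, and we compare atoms. In (ii), $\Lap\nu$ is bounded on the imaginary axis, so $q$ is constant. Then $\nu=q\delta_a$, which forces $q=0$.
\end{proof}

We now prove the proposition. We drop the stars from the true quantities and mark competing ones by tildes.

\medskip
\noindent\emph{Step 1: limits.} Pass to a subsequence along which $f$ converges uniformly on $\X$ and $M\to M_\infty$ locally uniformly on $|t|<2r$. Then $c_\eps$ and $\psi$ also converge. The law $\lambda_n$ of $f$ under Lebesgue measure tends to a law $\lambda_\infty$, which has no atoms by (A3). By (A1), $\nu_j\le3B^2\lambda_n$.

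The points $\omega_j=(f_j,p_j,\nu_j)$ lie in a compact metric space, with the weak topology on the third coordinate. We may therefore assume that their empirical distribution converges to a law $\Lambda$. Its first marginal is $\lambda_\infty$. Let $V$ be the span of the third coordinates of the points in the support of $\Lambda$.

Every limit of measures $\nu_{j(n)}$ is at most $3B^2\lambda_\infty$ and so has no atoms. Any $R+1$ such limits along a common subsequence are linearly dependent. Each point of the support is a limit of points $\omega_{j(n)}$, so $\dim V\le R$. If a continuous $\chi$ is annihilated by $V$, then $N^{-1}\sum_j|\nu_j(\chi)|\to0$. Hence, for continuous $\varphi$,
\[
\int\varphi(\x)\chi(v)\,\Gamma(d\x,dv)=\frac{h^d}2\sum_A\varphi(\x_A)\,\nu_{(A,0)}(\chi)+o(1)\to0 .
\]
The limit points of $\Gamma$ thus have rank at most $\dim V$, and (A4) gives $\dim V=R$. In particular, every subsequential limit of measures $\nu_{j(n)}$ lies in $V$.

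Put $U=\{M_\infty\Lap\nu:\nu\in V\}$. The operator $g^\top g=N^{-1}\sum_jg_j\otimes g_j$ converges in norm to $\int(M_\infty\Lap\nu)^{\otimes2}d\Lambda$, whose range is $U$. This proves (a).

\medskip
\noindent\emph{Step 2: reference points and the radius.} Let $L=(6R+1)R+1$. Choose points $(f^l,p^l,\nu^l)$, $l=1,\ldots,L$, in the support of $\Lambda$ such that the $f^l$ are distinct and $\nu^1,\ldots,\nu^{L-1}$ form $6R+1$ consecutive bases of $V$. We call the index sets of these bases \emph{groups}. The points can be chosen one at a time, because excluding finitely many values of the first coordinate removes a $\Lambda$-null set and so leaves a dense subset of the support.

Write $\nu^L=\sum_{k\le R}a_k\nu^k$ and
\[
E(t)=p^Le^{tf^L}-\sum_{k\le R}a_kp^ke^{tf^k}.
\]
This entire function is not identically zero. For all but finitely many $\rho\le r$, it therefore has no zero on $|t|=\rho$. Fix such a $\rho$ and omit it from the norms. Choose closed neighborhoods $O_l$ of the $L$ points so small that three properties hold for every choice of points in $O_1,\ldots,O_L$ with third coordinates in $V$: the first coordinates are distinct, each group gives a basis, and the corresponding $E$ has no zero on the circle.

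\medskip
\noindent\emph{Step 3: reduction to $L+1$ indices.} Suppose that (b) fails for this $\rho$. Along a subsequence there are then $(\wt\theta,\wt g)$ with
\[
\Delta=\nn{\wt\theta-\theta}>0,\qquad \eta=\nn{\wt u+\wt g-u-g}=o(\Delta).
\]
Let $e_j=\nn{\wt u_j+\wt g_j-u_j-g_j}$ and $d_j^2=\nn{\wt\psi-\psi}^2+|\wt\xi_j-\xi_j|^2$. The averages of $e_j^2$ and $d_j^2$ are $\eta^2$ and $\Delta^2$.

For large $n$, the fraction of indices with $\omega_j\in O_l$ is bounded away from zero. By Markov's inequality there is a $j_l$ with $\omega_{j_l}\in O_l$ and $e_{j_l}\le C\eta$. Comparing averages also gives a $j_0$ with $d_{j_0}>0$ and $e_{j_0}^2+\eta^2\le2(\eta/\Delta)^2d_{j_0}^2$. Write $l$ in place of $j_l$, and put
\[
\tau=\nn{\wt\psi-\psi}+\sum_{l=0}^L|\wt\xi_l-\xi_l|\ \ge d_{j_0}.
\]
Then $\tau$ is positive and bounded, and
\begin{equation}\label{eq:small}
\nn{\wt u_l+\wt g_l-u_l-g_l}=o(\tau),\qquad l=0,\ldots,L .
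\end{equation}

\medskip
\noindent\emph{Step 4: the limits agree.} Pass to a subsequence along which the $\omega_l$ and $\wt\xi_l$ converge and $\wt\psi$ converges weakly. Then the $\wt u_l$ converge weakly, and by \eqref{eq:small} so do the $\wt g_l$. The rank bound passes to the weak limits. Indeed, if some of the limits are linearly independent, then inner products against them converge to an invertible Gram matrix, so the approximating functions are eventually independent too.

For the rest of this step, symbols denote the limits. By \eqref{eq:bias}, $c_l=c_\eps+tf_l$, so $c_1,\ldots,c_L$ are distinct. The functions $\wt u_l-u_l=g_l-\wt g_l$ span a space of dimension at most $2R$. Lemma \ref{lem:alg}(i) gives $\wt\psi=\psi$, and $\wt g_l=g_l$ on at least one whole group. These $g_l$ form a basis of $U$, so all of $\wt g_0,\ldots,\wt g_L$ lie in $U$. Dividing $\wt u_l-u_l\in U$ by $M_\infty=e^{c_\eps}\psi$ gives
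\[
\wt p_le^{\wt c_l-c_\eps}=p_le^{tf_l}+\Lap\nu\qquad\text{for some }\nu\in V .
\]
Lemma \ref{lem:atom}(i) now shows that $\wt\xi_l=\xi_l$, and hence $\wt g_l=g_l$, for all $l=0,\ldots,L$.

\medskip
\noindent\emph{Step 5: the normalized differences.} Along a further subsequence, $(\wt\psi-\psi)/\tau$ converges weakly to some $\dot\psi\in t^{K+1}\Hs_\rho$, and $(\wt\xi_l-\xi_l)/\tau$ converges to some $\dot\xi_l=(\dot p_l,\dot c_l)$. Mark the limits from Step 4 by $\infty$, and put $v_l=p_l^\infty e^{c_l^\infty}$ and $q_l=\dot p_l/p_l^\infty+\dot c_l$. By \eqref{eq:small} and Step 4,
\begin{equation}\label{eq:lin}
\frac{g_l-\wt g_l}\tau=v_l\,\frac{\wt\psi-\psi}\tau+v_lq_l\psi^\infty+o(1)\qquad\text{in norm.}
\end{equation}
The weak limit of this expression is $\dot u_l=v_l(q_l\psi^\infty+\dot\psi)$.

Let $I$ be any group. For large $n$, we can write $g_l=\sum_{k\in I}a_{lk}g_k$ and $\wt g_l=\sum_{k\in I}\wt a_{lk}\wt g_k$. Taking inner products with the $g_k^\infty$, $k\in I$, gives two linear systems for the coefficients. They converge to the same invertible system, and their data differ by $O(\tau)$. So $a_{lk}$ and $\wt a_{lk}$ have a common limit, and $a_{lk}-\wt a_{lk}=O(\tau)$. Consequently, along a subsequence, the right side of the identity
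\begin{equation}\label{eq:tangent}
\frac{g_l-\wt g_l}\tau-\sum_{k\in I}\wt a_{lk}\frac{g_k-\wt g_k}\tau=\sum_{k\in I}\frac{a_{lk}-\wt a_{lk}}\tau\,g_k
\end{equation}
converges \emph{in norm} to an element of $U$.

First take $I=\{1,\ldots,R\}$ and $l=L$. By \eqref{eq:lin} and \eqref{eq:tangent}, $e^{c_\eps^\infty}E\cdot(\wt\psi-\psi)/\tau$ converges in norm, where $E$ is formed from the limit points in $O_1,\ldots,O_L$. The multiplier has no zero on the circle, so $(\wt\psi-\psi)/\tau$ itself converges in norm. Therefore
\begin{equation}\label{eq:one}
\nn{\dot\psi}+\sum_{l=0}^L|\dot\xi_l|=1 .
\end{equation}
Next, taking weak limits in \eqref{eq:tangent} gives, for every group $I$,
\[
\dot u_l\in U+\mathrm{span}\{\dot u_k:k\in I\},\qquad l=0,\ldots,L .
\]
This space has dimension at most $2R$. By Lemma \ref{lem:alg}(ii), $\dot\psi=0$ and the $\dot u_k$ vanish on some whole group. Using that group, we find $\dot u_l=M_\infty p_l^\infty q_le^{tf_l^\infty}\in U$ for all $l$. Lemma \ref{lem:atom}(ii) gives $q_l=0$, that is, $\dot\xi_l=0$. This contradicts \eqref{eq:one} and proves (b). \qed

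\section{Proof of Theorem \ref{theo:main}}
It suffices to show that every subsequence has a further subsequence along which the claims hold. We may therefore assume the conclusions of Proposition \ref{prop:stable}.

Record $i$ is a function of $(\x_i,\x_{\pi^*(i)},\eps_i)$. The graph that joins $i$ to $\pi^*(i)$ is thus a dependency graph for the records, and its degrees are at most two. For any functions $Y_i$ of the individual records, with values in a Hilbert space, this gives
\begin{equation}\label{eq:var}
\E\Big\lVert\sum_i(Y_i-\E Y_i)\Big\rVert^2\le3\sum_i\E\nn{Y_i}^2 .
\end{equation}

\medskip
\noindent\emph{The initial fit.} Let $\delta=(nh^d)^{-1/2}$. For both choices of $h$, $\delta$ tends to zero polynomially fast, and $h^{s'(K+1)}=O(\delta)$ by the choice of $K$. Since $\nn{e^{ty_i}}_r\le e^{r(B+|\eps_i|)}$, it follows from \eqref{eq:mean}, \eqref{eq:bias} and \eqref{eq:var} that
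\[
Z=\wh m-u^*-g^*\qquad\text{satisfies}\qquad\nn Z_r=O_{\p}(\delta).
\]
Hence $\mathrm{res}(R)=O_{\p}(\delta)$, and $\wh R\le R$ with probability tending to one.

The fitted residual is at most $1/\log n+n^{-1/2}$. Proposition \ref{prop:stable}(b), applied at an admissible radius in $[r/2,r]$, gives $\nn{\wt\theta-\theta^*}_{r/2}=o_{\p}(1)$, and hence $\nn{\wt g-g^*}_{r/2}=o_{\p}(1)$. By Proposition \ref{prop:stable}(a), $\mathrm{rank}\,\wt g=\wh R=R$ with probability tending to one. The fitted residual is then $O_{\p}(\delta)$, and a second application yields
\begin{equation}\label{eq:pilot}
\nn{\wt\theta-\theta^*}_{r/2}+\nn{\wt g-g^*}_{r/2}=O_{\p}(\delta).
\end{equation}

\medskip
\noindent\emph{Part (a).} Since $1/B\le p\le B$, the matrices $G_A$ and $G_A^{-1}$ are uniformly bounded. The map $f^*\mapsto\phi^\top G_A^{-1}\gamma_A$ is therefore bounded in the supremum norm on $A$, and it reproduces polynomials of degree less than $s$. By Taylor's theorem, its error is at most $Ch^s$. It follows that
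\[
\sup_A|\wh f-f^*|\le C\Big(h^s+\sum_a|\wt\xi_{(A,a)}-\xi^*_{(A,a)}|\Big).
\]
This holds by perturbation of the inverse when the sum is below a small constant, and by the truncation otherwise. Squaring, averaging over $A$ and using \eqref{eq:pilot} gives $\nn{\wh f-f^*}_{L^2}=O_{\p}(h^s+\delta)=O_{\p}(n^{-s/(2s+d)})$.

\medskip
\noindent\emph{Part (b): perturbation bounds.} Now $N\asymp n^{1/4}$, $\delta\asymp n^{-3/8}$ and $h^{s'(K+1)}=o(n^{-1/2})$. Fix $\rho\le r/2$. By \eqref{eq:pilot}, $\max_j|\wt\xi_j-\xi_j^*|=O_{\p}(\sqrt N\delta)$. The map $(\psi,\xi_j)\mapsto u_j$ has bounded first and second derivatives on the convex parameter set. Hence, with $\wt u=u(\wt\theta)$,
\begin{equation}\label{eq:pert1}
\nn{\wt D-D}=O_{\p}(\sqrt N\delta),\qquad
\nn{u^*-\wt u-\wt D(\theta^*-\wt\theta)}_\rho=O_{\p}(\sqrt N\delta^2).
\end{equation}
The pseudo-inverse $(g^*)^+$ is bounded by Proposition \ref{prop:stable}(a). When the ranks of $\wt g$ and $g^*$ agree, both $\nn{\wt P_1-P_1}$ and $\nn{\wt P_2-P_2}$ are at most $\nn{(g^*)^+}\,\nn{\wt g-g^*}_\rho$. Moreover, $\wt{\mathsf P}g^*=\wt P_1(g^*-\wt g)(g^*)^+(g^*-\wt g)\wt P_2$. Thus
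\begin{equation}\label{eq:pert2}
\nn{\wt{\mathsf P}-\mathsf P}=O_{\p}(\delta),\qquad\nn{\wt{\mathsf P}g^*}_\rho=O_{\p}(\delta^2).
\end{equation}
In particular, $\wt\sigma_\rho-\sigma_\rho=o_{\p}(1)$.

\medskip
\noindent\emph{The selected radius.} Let $\rho$ be admissible in Proposition \ref{prop:stable}(b). For any $\dot\theta$, we can write $(I-\mathsf P)D\dot\theta=Xg^*+g^*Y$, with $X=P_1(D\dot\theta)(g^*)^+$ and $Y=(g^*)^+(D\dot\theta)$. Apply the proposition to $\theta^*+\epsilon\dot\theta$ and $(I-\epsilon X)g^*(I-\epsilon Y)$, and let $\epsilon\to0$. This gives $\nn{\dot\theta}_\rho\le C\nn{J\dot\theta}_\rho$, so $\sigma_\rho\ge1/C$ for large $n$.

The numbers $\sigma_\rho$ and $\wt\sigma_\rho$ are bounded above uniformly in $\rho$ and $n$. Pass to a subsequence along which each $\sigma_{r/\ell}$ has a limit $\sigma^{(\ell)}$. Some of these limits are positive, so $\zeta_\ell\sigma^{(\ell)}/\ell$ almost surely has a unique maximizer $\ell^*$, and $\sigma^{(\ell^*)}>0$. Because of the factor $1/\ell$, only finitely many indices can compete with it. The estimator therefore selects $\ell^*$ with probability tending to one. Conditioning on the $\zeta_\ell$, we may treat $\rho$ as fixed, with $\sigma_\rho$ bounded away from zero. Then $\nn S\le C$ and $\nn{\wt S-S}=O_{\p}(\sqrt N\delta)$.

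\medskip
\noindent\emph{Linearization.} By \eqref{eq:S} and the identities $\wt S\wt D=\wt D$ and $\wt S=\wt S\wt{\mathsf P}$,
\[
\wt S\wh m-S\wh m=(\wt S-I)\big(u^*-\wt u-\wt D(\theta^*-\wt\theta)\big)+\wt S\wt{\mathsf P}g^*+(\wt S-S)Z .
\]
By \eqref{eq:pert1} and \eqref{eq:pert2}, the norm of this expression is $O_{\p}(\sqrt N\delta^2)=O_{\p}(n^{-5/8})$. The functional $\Phi$ has norm at most $2\,k!\,\rho^{-k}$. If $W_i$ is defined like $\wt W_i$ with $S$ in place of $\wt S$, we obtain
\begin{equation}\label{eq:expansion}
\wh T=\frac1n\sum_iW_i+o_{\p}(n^{-1/2}).
\end{equation}
By \eqref{eq:mean}, \eqref{eq:bias} and \eqref{eq:S},
\begin{equation}\label{eq:center}
\frac1n\sum_i\E W_i=\Phi(S\E\wh m)=\Phi(u^*)+o(n^{-1/2})=\E T+o(n^{-1/2}).
\end{equation}
Let $a=(a_j)\in\Hs_\rho^N$ represent the deterministic functional $\Phi\circ S$, so that $\nn a_\rho\le C$. Then $W_i=N^{-1}\sum_jw_j(\x_i)\langle a_j,e^{ty_i}\rangle$. For $\x_i\in A$, this gives
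\[
|W_i|\le\tfrac32\big(\nn{a_{(A,0)}}_\rho+\nn{a_{(A,1)}}_\rho\big)e^{r(B+|\eps_i|)}.
\]
We have $\p(\x_i\in A)\le Bh^d$, $\E e^{4r|\eps_i|}\le2$ and $\max_j\nn{a_j}_\rho^2\le CN$. Since $\eps_i$ is independent of $\x_i$,
\begin{equation}\label{eq:moments}
\E W_i^2\le C,\qquad\E W_i^4\le CN .
\end{equation}
Together with \eqref{eq:var}, \eqref{eq:expansion} and \eqref{eq:center}, this shows that $\wh T-\E T=O_{\p}(n^{-1/2})$. The summands of $T$ are independent with bounded variances, so also $T-\E T=O_{\p}(n^{-1/2})$. This proves (b).

\medskip
\noindent\emph{Part (c).} Here $T=1-\alpha_*\ge1/B$ is deterministic. Put $\bar V=3n^{-1}\sum_i\E W_i^2$ and $V_n=n^{-1}\var(\sum_iW_i)$. By \eqref{eq:var} and \eqref{eq:moments}, $V_n\le\bar V\le C$. By \eqref{eq:center} and Jensen's inequality, $\bar V\ge3/B^2-o(1)$.

If $\wt a$ represents $\Phi\circ\wt S$, then $\max_j\nn{\wt a_j-a_j}_\rho=O_{\p}(N\delta)=o_{\p}(1)$, so $n^{-1}\sum_i(\wt W_i-W_i)^2=o_{\p}(1)$. Also, $\var(n^{-1}\sum_iW_i^2)\le CN/n$. Hence $3n^{-1}\sum_i\wt W_i^2=\bar V+o_{\p}(1)$, which gives the claimed length.

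Pass to a subsequence along which $V_n$ converges. If the limit is zero, then $\sqrt n(\wh\alpha-\alpha_*)=o_{\p}(1)$ and the coverage tends to one. Otherwise we use the following normal approximation \cite[\S3.2]{Ross}. If centered variables $Y_i$ have a dependency graph of bounded degree and their sum has variance $v$, then the Wasserstein distance between the standardized sum and $N(0,1)$ is at most
\[
C\Big\{v^{-3/2}\sum_i\E|Y_i|^3+v^{-1}\Big(\sum_i\E Y_i^4\Big)^{1/2}\Big\}.
\]
For $Y_i=W_i-\E W_i$, this is $O(\sqrt{N/n})$ by \eqref{eq:moments}. Thus $\sqrt{n/V_n}\,(\wh\alpha-\alpha_*)$ converges in distribution to $N(0,1)$. Since $V_n\le\bar V$, the coverage is at least $1-\gamma-o(1)$. \qed

\end{document}
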